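# On block triangular preconditioners for Q1–P0 saddle point problems with arbitrarily weak stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Q1–P0 discretization of the Stokes problem with Dirichlet conditions on a simply connected polygon. The mesh has $n$ cells and may be unstructured. We assume that it is quasi-uniform and shape-regular, and that the neighbors of each interior vertex form a convex polygon. The stabilization matrix is any sum of bounded, local, positive semidefinite terms, and it may be zero. We prove that this unstable element satisfies a second inf-sup inequality for pressures vanishing next to the boundary, and we deduce a bound on the number of small eigenvalues of its Schur complement. We then give a randomized construction of a preconditioner for the Schur complement shifted by $\alpha$ times the mass matrix. Its spectral equivalence constants are independent of $n$, of the stabilization and of $\alpha\in(0,1]$. In exact arithmetic it is built and applied in $n\,\mathrm{polylog}(n/\alpha)$ operations. When the constraint is homogeneous, a block triangular iteration therefore reaches relative residual $\tau$ in $n\,\mathrm{polylog}(n/\tau)$ operations, however small the discrete inf-sup constant is.

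**Keywords:** saddle point problems; preconditioning; stabilization; checkerboard modes; nearly linear complexity.

**AMS Subject Classification:** 65F08, 65F10, 65N30.

## 1 Introduction

This paper concerns the linear systems

$$
\mathcal A\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix}\tag{1}
$$

obtained from the Q1–P0 discretization of the Stokes equations in a plane domain $\Omega$ with homogeneous Dirichlet conditions. Velocities are continuous and isoparametric bilinear, and pressures are constant on each of the $n$ cells. Here $A$ is the stiffness matrix of the vector Laplacian, $v^TBp=-\int_\Omega p\operatorname{div}v$, and $C$ is symmetric positive semidefinite. We write $Q$ for the pressure mass matrix and put

$$S_0=B^TA^{-1}B,\qquad S=S_0+C.$$

The element is widely used for viscous flow and, with $C$ a small multiple of $Q$, for nearly incompressible solids. It is not inf-sup stable, and its spurious modes depend delicately on the mesh [18].

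Block preconditioners for (1) require an approximation $M$ of $S$; see [4, 8]. If $C$ is strong enough to restore uniform stability [11], one can take $M=Q$, as shown by Silvester and Wathen [21]. Beik, Benzi and Chaparpordi [3] have analyzed block iterations based on splittings $C=M-N$, and found $M=\alpha I+C$ very effective for stabilized Q1–P0 elements. They point out in [3, Remark 2.15] that the ideal choice $N=S_0$ is impractical and suggest approximating it. This becomes necessary when the stabilization is weak. Indeed, if $\|C\|\le\beta h^2$, then on a uniform grid $Q^{-1}S$ has a positive eigenvalue of size $O(\beta+h^2)$.

For special meshes, $S_0$ is well understood. Johnson and Pitkäranta [10] have described the norm it induces on rectangular grids, and Pitkäranta and Stenberg [17] have treated meshes with a macroelement structure. Robust multigrid theory [20] and recent geometry-robust preconditioners [23] assume a stable pair. Nearly linear solvers exist for diagonally dominant matrices [22], but they do not extend automatically to systems of elasticity type [7, 12]. On unstructured meshes, the best bound known to us that is uniform in $C$ is that of nested dissection [14]. It is $O(n^{3/2})$, with a smaller exponent if fast matrix multiplication is used.

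We obtain a nearly linear bound under the following assumptions, in which $c_0>0$ is fixed.

- **(A1)** $\Omega$ is a simply connected Lipschitz polygon. The mesh is conforming. Its cells are convex quadrilaterals with diameters at most $h$, sides at least $c_0h$, and angles in $[c_0,\pi-c_0]$.
- **(A2)** The *link* of every interior vertex is convex. The link is the polygon formed, in cyclic order, by the vertices joined to it by an edge. Straight angles are allowed.
- **(A3)** $C=\sum_KC_K$, summed over the cells. Each $C_K$ is symmetric positive semidefinite, has norm at most $h^2/c_0$, and involves only cells whose centers lie within $h/c_0$ of the center of $K$.

Assumption (A2) holds if the angles between the sides and the diagonals of every cell are at most $90^\circ$. In particular, it holds if all cell angles are at least $60^\circ$ and adjacent sides differ by a factor of at most two. It also holds for a square grid whose interior nodes are moved arbitrarily by up to a third of the spacing. Assumption (A3) covers jump, macroelement and penalty stabilizations with bounded parameters. It imposes no lower bound on $C$.

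Our main result, Theorem 4.1, constructs with high probability a matrix $M$ such that

$$\gamma M\preceq S+\alpha Q\preceq M,$$

where $\gamma>0$ depends only on $\Omega$ and $c_0$. The cost is $n$ times a power of $\log(2n/\alpha)$. The key is Theorem 2.4: the pressure jumps, which the usual inf-sup condition fails to control, are controlled by velocities whose nodal values are multiplied by alternating signs.

The proof of that inequality combines Maxwell's reciprocal diagrams [16] with Minkowski's mixed area inequality. It imitates the use of the Jacobian in the theory of Beltrami equations [1]. The solver draws on several known devices: quadratic partitions of unity [6], low rank from Caccioppoli inequalities [2], recursive low-rank corrections [13], balancing [15], and coarse spaces generated from random vectors [5, 9].

Section 2 analyzes $S_0$. Section 3 constructs a preconditioner for local matrices that satisfy an interior eigenvalue bound. Section 4 applies it to (1), and Section 5 contains concluding remarks.

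**Notation.** The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Omega$ and $c_0$. The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|$ the Euclidean norm, and $|\cdot|_1$ the $H^1$ seminorm. We put $\|z\|_H^2=z^THz$, and $u\times v=u_1v_2-u_2v_1$ for plane vectors. Operation counts refer to exact arithmetic, with unit cost for elementary functions and Gaussian samples.

From now on we dilate the domain so that $h=1$, and still call it $\Omega$. This leaves $A$ unchanged and divides $S_0$, $C$ and $Q$ by $h^2$. Then $Q\asymp I$, and the diameter and perimeter of $\Omega$ are $O(\sqrt n)$.

## 2 The Schur complement of the Q1–P0 element

This section has three parts. We express $S_0$ through a local energy, prove the second inf-sup inequality, and count small eigenvalues. Assumptions (A1) and (A2) are in force.

### 2.1 A local energy

A *flow* assigns a vector $F_{aa'}=-F_{a'a}\in\mathbb R^2$ to each directed edge. Its divergence at the vertex $a$ is $\sum_{a'}F_{aa'}$, and $\|F\|^2$ is the sum of $|F_{aa'}|^2$ over the edges. By (A1), valences are bounded, and every bilinear field satisfies

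$$|v|_1^2\asymp\sum_{\text{edges }aa'}|v_a-v_{a'}|^2.\tag{2}$$

Attach to each cell $K$, with centroid $\xi_K$, a vector $u_K\in\mathbb R^2$ in addition to the pressure $p_K$. Write $z=(u;p)\in\mathbb R^{3n}$ and

$$\Phi_K(\xi)=u_K+p_K(\xi-\xi_K).$$

Let $e=aa'$ be an interior edge with midpoint $m_e$, having $K$ on its left and $K'$ on its right. Define

$$j_{aa'}=p_K-p_{K'},\qquad \delta_{aa'}=\Phi_K(m_e)-\Phi_{K'}(m_e),\qquad \mathcal E(z)=\|\delta\|^2 .$$

At an interior vertex $a$, list the neighbors $a_i$ counterclockwise, with cyclic indices. Put $d_i=a_i-a$, and let $p_i$ be the pressure in the cell $K_i$ between $d_i$ and $d_{i+1}$. Then $j_i:=j_{aa_i}=p_i-p_{i-1}$. Set

$$g_a=\tfrac12\sum_ij_id_i=\tfrac12\sum_ip_i(d_i-d_{i+1}),\tag{3}$$

and set $g_a=0$ at boundary vertices. Since $\delta_{aa_i}=\Phi_{K_i}(a)-\Phi_{K_{i-1}}(a)+\frac12j_id_i$, we have

$$\sum_i\delta_{aa_i}=g_a\qquad\text{at every interior vertex.}\tag{4}$$

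**Lemma 2.1.** *For every $p$, we have $p^TS_0p\asymp\min_u\mathcal E(u;p)$. The minimum is attained at a vector $u$ that depends linearly on $p$ and satisfies $\|u\|\lesssim n\|p\|$.*

*Proof.* A discrete velocity is linear on each edge. The divergence theorem and (3) therefore give $\int p\operatorname{div}v=\sum_av_a\times g_a$. Rotating $v$ by a right angle and using (2), we get

$$p^TS_0p\asymp\sup_v\frac{\left(\sum_av_a\cdot g_a\right)^2}{\sum_{aa'}|v_a-v_{a'}|^2},$$

where $v$ vanishes on $\partial\Omega$. By duality, the supremum is the least value of $\|F\|^2$ among flows on the interior edges with divergence $g_a$ at each interior vertex.

By (4), $\delta$ is such a flow for every $u$. The difference of two such flows is divergence-free at the interior vertices. Since $\Omega$ is simply connected, this difference has the form $u_K-u_{K'}$. Hence $\delta$ runs through all these flows as $u$ varies, which proves the equivalence.

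Normalize the minimizer to vanish on one fixed cell. It is then unique and linear in $p$. It satisfies $\|\delta\|^2\le\mathcal E(0;p)\lesssim\|p\|^2$ and $|u_K-u_{K'}|\le|\delta_{aa'}|+|p_K|+|p_{K'}|$. Summing along a simple path of cells gives $|u_K|\lesssim\sqrt n\,\|p\|$. ∎

### 2.2 A second inf-sup inequality

For a finite sequence of plane vectors, put $\operatorname{Ar}(F_i)=\frac12\sum_{i<k}F_i\times F_k$. If $F_i=c_i-c_{i-1}$ are the sides of a closed polygon, this is its signed area $\frac12\sum_ic_{i-1}\times c_i$. We recall the following classical inequality.

**Lemma 2.2** (Minkowski; see [19, Section 7.2]). *Let $P,P'$ be convex polygons. Let the sides of $P'$ have lengths $l_i$ and outer unit normals $\nu_i$, and let $h_P$ be the support function of $P$. Then*

$$\Big(\tfrac12\sum_ih_P(\nu_i)\,l_i\Big)^2\ge|P|\,|P'|.$$

The next lemma is the only place where (A2) is used.

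**Lemma 2.3.** *There are constants $c_1,c_2>0$ such that, for every $p$ and every interior vertex $a$,*

$$c_1\sum_ij_i^2\le-\operatorname{Ar}(j_id_i)+c_2|g_a|^2.\tag{5}$$

*Proof.* Let $P$ be the link, translated so that its vertices are the $d_i$. Put $s_i=d_{i+1}-d_i$ and $\Delta_i=\frac12d_i\times d_{i+1}$. By (A1), $\Delta_i\asymp1$.

Suppose first that $g_a=0$, that is, $\sum p_is_i=0$. Subtracting a constant from $p$, we may assume $\sum p_i\Delta_i=0$. There is a closed polygon with vertices $f_i$ such that $f_{i+1}-f_i=p_is_i$.

The polygon $P_t$ with vertices $d_i+tf_i$ has sides $(1+tp_i)s_i$, so it is convex for small $|t|$. For the pair $P,P_t$, the quantity in parentheses in Lemma 2.2 equals $\sum(1+tp_i)\Delta_i=|P|$. Thus $|P_t|\le|P|$ for small $t$ of either sign. Now $|P_t|$ is a quadratic polynomial in $t$ that equals $|P|$ at $t=0$. Its leading coefficient is therefore nonpositive:

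$$\tfrac12\sum_if_i\times f_{i+1}\le0.$$

Put $o_i=p_id_i-f_i=p_id_{i+1}-f_{i+1}$. Then $o_i-o_{i-1}=j_id_i$ and $o_{i-1}\times o_i=j_i\,d_i\times f_i$. Summation by parts gives

$$
\begin{aligned}
2\operatorname{Ar}(j_id_i)&=\sum_ip_i\,(d_i\times f_i-d_{i+1}\times f_{i+1})\\
&=\sum_if_i\times f_{i+1}-2\sum_ip_i^2\Delta_i .
\end{aligned}
$$

Hence $-\operatorname{Ar}(j_id_i)\ge\sum p_i^2\Delta_i\gtrsim\sum j_i^2$.

For general $p$, consider the values $p_i''=\frac12\,l\cdot(d_i+d_{i+1})$ with $l\in\mathbb R^2$. By Green's formula, $\sum p_i''s_i=\oint_{\partial P}(l\cdot\xi)\,d\xi$ is $|P|$ times the rotation of $l$ by a right angle. We can thus write $p=p'+p''$ around $a$, with $g_a(p')=0$ and $|p_i''|\lesssim|g_a|$. Replacing $p$ by $p'$ changes each jump by $O(|g_a|)$. It changes $\operatorname{Ar}$ by $O(\|j'\|\,|g_a|+|g_a|^2)$, where $j'$ collects the jumps of $p'$ at $a$. The first case and Young's inequality give (5). ∎

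All cells have four sides and $\Omega$ is simply connected, so the graph of the mesh is bipartite. Fix signs $\sigma_a=\pm1$ that are opposite at the two ends of every edge.

**Theorem 2.4.** *If $p$ vanishes on all cells that touch $\partial\Omega$, then*

$$\|j\|\lesssim\sup_v\frac{\sum_a\sigma_a\,g_a\cdot v_a}{|v|_1},\tag{6}$$

*where $v$ ranges over the nonconstant bilinear fields, with no boundary condition.*

*Proof.* Put $F_{aa'}=\sigma_aj_{aa'}(a'-a)$ on interior edges, and $F=0$ on boundary edges. All three factors change sign when the edge is reversed, so $F$ is a flow. It vanishes on every edge that touches $\partial\Omega$, and its divergence is $2\sigma_ag_a$ at every vertex.

Let $F^1$ be the orthogonal projection of $F$ onto the flows of the form $v_a-v_{a'}$, and let $F^0=F-F^1$. By (2), $\|F^1\|$ is equivalent to the right side of (6). Since $F^1$ and $F$ have the same divergence,

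$$\|g\|\lesssim\|F^1\|\le\|F\|\le\|j\|.$$

The flow $F^0$ is divergence-free at all vertices of a planar graph. Hence $F^0_{aa'}=\Psi_{\rm left}-\Psi_{\rm right}$ for some vectors $\Psi$ attached to the faces, including the outer face.

For any flow $G$, let $\mathcal Q(G)=\sum_a\operatorname{Ar}(G_{aa_i})$. The sum runs over all vertices, with a fixed counterclockwise listing of the neighbors of each. This is a uniformly bounded quadratic form. For $G=F^0$, the term at $a$ equals $\frac12\sum_{a'}\Psi_{\rm right}\times\Psi_{\rm left}$. Each edge occurs twice, with left and right exchanged, so $\mathcal Q(F^0)=0$. Consequently

$$|\mathcal Q(F)|=|\mathcal Q(F)-\mathcal Q(F^0)|\lesssim\|F^1\|\,\|F\|.$$

In $\mathcal Q(F)$, boundary vertices contribute nothing. An interior vertex contributes $\operatorname{Ar}(j_id_i)$, because $\sigma_a^2=1$. Summing (5), we obtain

$$\|j\|^2\lesssim|\mathcal Q(F)|+\|g\|^2\lesssim\|F^1\|\,\|j\|.\qquad∎$$

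Up to a rotation of $v$, the numerator in (6) is $\int p\operatorname{div}v^\sigma$, where $v^\sigma$ has nodal values $\sigma_av_a$. The denominator, however, is the seminorm of $v$, which can be far smaller than that of $v^\sigma$.

### 2.3 Eigenvalue bounds

For a half-open square $U$, let $U^+$ be the closed concentric square whose side is larger by 2. It contains every cell that meets $U$. We call $U$ *admissible* if its side is at least 1 and $U^+\subset\Omega$.

Let $U$ be admissible with side at most $r$. Poincaré's inequality on $U^+$, together with the inverse and trace inequalities on cells, gives

$$\sum_{a\in U}|v_a-v_U|^2\lesssim r^2|v|_{1,U^+}^2,\qquad\sum_{m_e\in U}|\psi_e-\psi_U|^2\lesssim r^2|\psi|^2_{1,U^+}.\tag{7}$$

Here $v$ is bilinear and $\psi\in H^1(U^+)$. The subscripts $U$ and $e$ denote means over $U^+$ and $e$.

**Theorem 2.5.** *Let $\mathcal U$ be a family of disjoint admissible squares with sides at most $r$. Let $z$ vanish on every closed cell that is not contained in their union. If $z$ satisfies $4|\mathcal U|$ suitable homogeneous linear conditions, then*

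$$\|z\|^2\lesssim r^2\,\mathcal E(z).$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For each $U\in\mathcal U$ impose

$$\sum_{a\in U}\sigma_ag_a=0,\qquad\sum_{e=aa':\ m_e\in U}\delta_{aa'}\,(a'-a)=0.\tag{8}$$

The products in the second sum are complex, and they do not depend on the orientation of $e$.

The squares $U^+$ have bounded overlap, and $\|g\|\lesssim\|\delta\|$ by (4). The first condition in (8) lets us subtract $v_U$ from $v_a$ on each $U$ in (6). By (7),

$$\|j\|\lesssim r\|\delta\|.\tag{9}$$

Let $\Phi=\Phi_K$ on each cell $K$, and let $\Phi=0$ outside $\Omega$. Then $\|\Phi\|_{L^2}\asymp\|z\|$. The Cauchy transform $\psi$ of $\overline\Phi$ lies in $H^1_{\rm loc}(\mathbb C)$ and satisfies $\bar\partial\psi=\overline\Phi$ and $\|\partial\psi\|_{L^2}=\|\Phi\|_{L^2}$; see [1, Chapter 4].

Each $\Phi_K$ is holomorphic, and the jump of $\Phi$ across $e=aa'$ is $\delta_{aa'}+j_{aa'}(\xi-m_e)$. Green's formula on each cell gives

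$$
\begin{aligned}
2\mathrm i\,\|\Phi\|^2_{L^2}&=\sum_K\oint_{\partial K}\Phi_K\psi\,d\xi\\
&=\sum_{e}\delta_{aa'}(a'-a)\,\psi_e+\sum_ej_{aa'}\int_a^{a'}(\xi-m_e)(\psi-\psi_e)\,d\xi .
\end{aligned}
$$

By (7) and (8), the first sum is $O(r\|\delta\|\,|\psi|_1)$. By the trace and Poincaré inequalities on cells, the second is $O(\|j\|\,|\psi|_1)$. Since $|\psi|_1\lesssim\|\Phi\|_{L^2}$, inequality (9) yields $\|\Phi\|_{L^2}\lesssim r\|\delta\|$. ∎

**Corollary 2.6.** *For every $\lambda>0$, the matrix $Q^{-1}S_0$ has $O(\lambda n+\sqrt n)$ eigenvalues in $[0,\lambda]$.*

*Proof.* Let $r\ge1$ be a power of two. Let $\mathcal U$ consist of the maximal admissible dyadic squares of side at most $r$. There are $O(n/r^2)$ of side $r$. Those of side $2^i<r$ lie within $O(2^i)$ of $\partial\Omega$, so there are $O(2^{-i}\sqrt n)$ of them. Only $O(\sqrt n)$ cells are not contained in the union.

Take $z=(u;p)$ with $u$ from Lemma 2.1. By Theorem 2.5, $p^TQp\lesssim r^2p^TS_0p$ on a subspace of codimension $O(n/r^2+\sqrt n)$. Choose $r$ comparable to a sufficiently small multiple of $\lambda^{-1/2}$ and apply the minimax principle. If no such $r\ge1$ exists, then $\lambda\gtrsim1$ and the claim is trivial. ∎

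**Remark 2.7.** The term $\lambda n$ is sharp. On a uniform grid on a square, let $p_K=\pm t_K$ with checkerboard signs. Then $\mathcal E(0;p)$ is a fixed multiple of $\sum(t_K-t_{K'})^2$, summed over adjacent cells. Lemma 2.1 gives $\gtrsim\lambda n$ eigenvalues in $[0,\lambda]$ for $\lambda\le1$.

## 3 A preconditioner for local matrices with few small eigenvalues

The construction uses only two properties of the energy, so we state it for a general matrix. Let $X\subset\Omega$ be a finite set of *sites*, each carrying at most three unknowns. Fix $\rho\ge1$, and suppose that every unit square contains at most $\rho$ sites. In this section, constants may also depend on $\rho$.

Let $\omega_\xi$ be the set of sites within distance $\rho$ of $\xi$. Let $\mathbb D(P,w)$ be the open disc with center $P$ and radius $w$, and let $\|z\|_Y$ be the Euclidean norm of $z$ on the sites in a set $Y$. We consider a symmetric matrix $H\succeq\lambda_0I$, where $0<\lambda_0\le1$, with the following properties.

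- **(H1)** $z^THz=\sum_{\xi\in X}\|G_\xi z\|^2$, where $\|G_\xi\|\le\rho$ and $G_\xi z$ depends only on the values of $z$ on $\omega_\xi$.
- **(H2)** Whenever $1\le r\le w$ and $\mathbb D(P,10w)\subset\Omega$, the inequality $\|z\|^2\le\rho r^2\|z\|_H^2$ holds on a subspace of codimension at most $\rho(w/r)^2$ in the space of vectors supported in $\mathbb D(P,4w)$.

Note that (H2) requires nothing near $\partial\Omega$. Put $\Lambda=\log_2(2n/\lambda_0)$.

### 3.1 Splitting a subdomain

For a scalar function $\phi$, define

$$\operatorname{osc}_\xi\phi=\max_{\xi'\in\omega_\xi}|\phi(\xi')-\phi(\xi)|,\qquad\mu_\phi(z)^2=\sum_\xi(\operatorname{osc}_\xi\phi)^2\,\|z\|_{\omega_\xi}^2.$$

Property (H1) implies

$$\sum_\xi\|G_\xi(\phi z)-\phi(\xi)G_\xi z\|^2\le\rho^2\mu_\phi(z)^2.\tag{10}$$

We first remove the support restriction from (H2).

**Lemma 3.1.** *There is a constant $\kappa\in(0,1/(8\rho)]$ with the following property. Let $\ell\ge\Lambda$ be an integer, let $w\ge\ell/\kappa$, and let $\mathbb D(P,10w)\subset\Omega$. Then*

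$$\|z\|_{\mathbb D(P,3w)}\lesssim\frac w\ell\,\|z\|_H$$

*for all $z$ in a subspace of codimension $O(\ell^2)$.*

*Proof.* Let $\eta$ be the radial function that equals 1 on $\mathbb D(P,3w)$, vanishes outside $\mathbb D(P,4w)$, and is linear in the radius in between. Put $\phi=\eta^\ell$. If $\eta_*=\max_{\omega_\xi}\eta$, then $\operatorname{osc}_\xi\phi\le\rho\ell\,\eta_*^{\ell-1}/w$.

If $\eta_*\le\frac12$, then $\eta_*^{\ell-1}\le2^{1-\ell}$. Otherwise $\eta\ge\eta_*(1-4\rho/w)$ on $\omega_\xi$. As $w\ge8\rho\ell$, this gives $\eta_*^{\ell-1}\le4\phi$ on $\omega_\xi$. By (10),

$$\|\phi z\|_H\lesssim\|z\|_H+\frac\ell w\left(\|\phi z\|+2^{-\ell}\|z\|\right).$$

Apply (H2) to $\phi z$ with $r=\kappa w/\ell\ge1$. Under at most $\rho\ell^2/\kappa^2$ linear conditions on $z$, we obtain

$$\|\phi z\|\lesssim r\|z\|_H+\kappa\|\phi z\|+\kappa2^{-\ell}\|z\|,$$

with a constant independent of $\kappa$. Fix $\kappa$ small enough to absorb the middle term. Since $2^{-\ell}\le\sqrt{\lambda_0}$, the last term is at most $\|z\|_H$. ∎

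Choose coordinate axes that are parallel to no side of $\Omega$. Enclose $\Omega$ in an axis-parallel square of side $R_0$, where $1\le R_0\lesssim\sqrt n$, and set

$$J=4+2\lceil\log_{4/3}R_0\rceil,\qquad\varepsilon=\frac1{24J}.$$

This square is the root of a binary tree of rectangles. A rectangle $D$ whose longer side $R$ is less than $J$ is a leaf. Otherwise, suppose that a longer side has direction $\xi_1$ and midpoint coordinate $s$; the other case is symmetric. The children of $D$ are

$$D_-=D\cap\{\xi_1\le s+R/J\},\qquad D_+=D\cap\{\xi_1\ge s-R/J\}.$$

Each split multiplies a side by $\frac12+\frac1J\le\frac34$, so the depth is at most $J$. The total area on any level is at most $(1+2/J)^JR_0^2\lesssim n$, and all rectangles below the root have sides at least 2. Hence each level carries $O(n)$ unknowns, counted with multiplicity, and the tree has $O(n)$ nodes.

We use a partition of unity whose transition zone narrows near $\partial\Omega$, where (H2) gives no information. Define

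$$w(t)=\min\Big\{\frac RJ,\ \max\Big\{1,\ \frac1{10}\operatorname{dist}\big((s,t),\partial\Omega\big)\Big\}\Big\}.$$

Let $\vartheta(\xi)$ be the value $\frac\pi4\big(1+(\xi_1-s)/w(\xi_2)\big)$ truncated to $[0,\frac\pi2]$. Put $\phi_-=\cos\vartheta$ and $\phi_+=\sin\vartheta$.

Let $H_D$ be the principal submatrix of $H$ for the sites in $D$. Vectors on $D$ are extended by zero. The map $\mathcal Rz=(\phi_-z;\phi_+z)$ takes vectors on $D$ to pairs of vectors on $D_-$ and $D_+$, and $\mathcal R^T\mathcal R=I$.

**Lemma 3.2.** *There is an integer $L=O(\Lambda^4)$ with the following property. For every node $D$ that is not a leaf, put*

$$\widehat H=\operatorname{diag}(H_{D_-},H_{D_+}),\qquad T^0=\mathcal R^T\widehat H^{-1}\mathcal R.$$

*Then at most $L$ eigenvalues of $T^0H_D$ lie outside $[(1+\varepsilon)^{-2},(1+\varepsilon)^2]$.*

*Proof.* We first cover the transition zone by a few discs. Let $I$ be the $\xi_2$-range of $D$, extended by $2\rho$ at both ends. Starting at its lower end, cover $I$ by intervals $[t_i,t_i+w_i]$, where $w_i=w(t_i)$ and $t_{i+1}=t_i+w_i$. The function $w$ is $\frac1{10}$-Lipschitz, so the number of intervals is $O(1+\int_Idt/w)$.

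The line containing the $k$th side of $\Omega$ meets $\{\xi_1=s\}$ at a point $(s,t^{(k)})$, at a fixed nonzero angle. Therefore

$$\frac1{w(t)}\lesssim\frac JR+\sum_k\min\Big\{1,\frac1{|t-t^{(k)}|}\Big\}.$$

It follows that there are $O(J+\log R)=O(\Lambda)$ intervals.

The gradient of $\vartheta$ vanishes outside the zone $|\xi_1-s|\le w(\xi_2)$ and is $O(1/w(\xi_2))$ inside it. The part of this zone with $\xi_2\in[t_i,t_{i+1}]$ lies in $\mathbb D(P_i,2w_i)$, where $P_i=(s,t_i)$. Thus, for $z$ supported in $D$,

$$\mu_\vartheta(z)^2\lesssim\sum_iw_i^{-2}\,\|z\|^2_{\mathbb D(P_i,\,2w_i+2\rho)}.$$

Let $\ell\ge\Lambda$ be an integer. If $w_i<\ell/\kappa$, require $z$ to vanish on the $i$th disc of this sum, which takes $O(\ell^2)$ conditions. Otherwise that disc lies in $\mathbb D(P_i,3w_i)$, and $\mathbb D(P_i,10w_i)$ does not meet $\partial\Omega$. Then either the disc contains no sites or Lemma 3.1 applies. We obtain a subspace $Z$ of vectors on $D$, of codimension at most $L_0=O(\Lambda\ell^2)$, on which

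$$\mu_\vartheta(z)\lesssim\Lambda^{1/2}\ell^{-1}\|z\|_H.$$

Since $J\lesssim\Lambda$, we can choose $\ell=O(\Lambda^{3/2})$ so that $\sqrt2\rho\,\mu_\vartheta(z)\le\varepsilon\|z\|_H$ on $Z$. Then $L_0=O(\Lambda^4)$.

We have $\mu_{\phi_\pm}\le\mu_\vartheta$ and $\phi_-^2+\phi_+^2=1$. Hence (10) gives

$$\|\mathcal Rz\|_{\widehat H}\le(1+\varepsilon)\|z\|_H\qquad(z\in Z).\tag{11}$$

For $\hat z=(z_-;z_+)$, the Cauchy–Schwarz inequality gives

$$\|\phi_-(\xi)G_\xi z_-+\phi_+(\xi)G_\xi z_+\|^2\le\|G_\xi z_-\|^2+\|G_\xi z_+\|^2.$$

Together with (10), this yields

$$\|\mathcal R^T\hat z\|_H\le(1+\varepsilon)\|\hat z\|_{\widehat H}\qquad(z_\pm\in Z).\tag{12}$$

Now $z^T(T^0)^{-1}z=\min\{\|\hat z\|^2_{\widehat H}:\mathcal R^T\hat z=z\}$. By (11), at most $L_0$ eigenvalues of $T^0H_D$ lie below $(1+\varepsilon)^{-2}$. The eigenvalues of $T^0H_D$ are also the nonzero eigenvalues of $\widehat H^{-1}\mathcal RH_D\mathcal R^T$. By (12), at most $2L_0$ of them exceed $(1+\varepsilon)^2$. Take $L=3L_0$. ∎

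### 3.2 Constructing and applying the preconditioner

The outlying eigenvalues are removed by a coarse space. The following lemma is a form of the analysis of randomized subspace iteration in [9]. We include the proof because the inner product is not Euclidean.

**Lemma 3.3.** *Let $H_D$ have order $n_D$. Let $E$ be self-adjoint in the $H_D$ inner product, with at most $L$ eigenvalues outside $[-\theta,\theta]$. Let $\Xi$ be a standard Gaussian matrix with $n_D$ rows and $\min(L,n_D)$ columns. For an integer $\nu\ge1$, let $\Pi$ be the $H_D$-orthogonal projector onto the range of $E^\nu\Xi$. Then for $t\ge1$, with probability at least $1-2/t$,*

$$\|(I-\Pi)E(I-\Pi)\|_{H_D}\le\theta\left(1+c_3\lambda_0^{-1/2}n_D^{5/2}t^2\right)^{1/\nu},$$

*where $c_3$ is a constant.*

*Proof.* Work in an $H_D$-orthonormal eigenbasis of $E$. Write $E=\operatorname{diag}(E_1,E_2)$, with $E_1$ of order $\min(L,n_D)$ and $\|E_2\|\le\theta$. Let $(\Xi_1;\Xi_2)$ represent $\Xi$ in this basis. The block $\Xi_1$ is almost surely invertible, and we put $Y=\Xi_2\Xi_1^{-1}$.

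The projector $I-\Pi$ annihilates $(E_1^\nu;E_2^\nu Y)$. Hence

$$\|(I-\Pi)E^\nu\|\le\theta^\nu(1+\|Y\|).$$

For a unit vector $v$ in the range of $I-\Pi$, Jensen's inequality gives $\|Ev\|\le\|E^\nu v\|^{1/\nu}\le\theta(1+\|Y\|)^{1/\nu}$.

It remains to bound $Y$. By (H1), $\|H\|\lesssim1$, so $\|\Xi_2\|\lesssim\|\Xi\|_F$. By Markov's inequality, $\|\Xi\|_F\le n_Dt$ except with probability at most $1/t$. Moreover $\Xi_1=\Sigma^{1/2}\Xi_0$, where $\Sigma\succeq\lambda_0I$ and $\Xi_0$ is a square standard Gaussian matrix. The norm of each row of $\Xi_0^{-1}$ is distributed as the reciprocal of the modulus of a standard normal variable. All these norms are thus at most $n_Dt$, except with probability at most $1/t$. In that event $\|\Xi_0^{-1}\|\le n_D^{3/2}t$. ∎

We define approximate inverses $T_D$ of $H_D$ from the leaves upward, omitting rectangles without sites. At a leaf, $T_D=H_D^{-1}$. At any other node we use

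$$\widetilde T_D=\mathcal R^T\operatorname{diag}(T_{D_-},T_{D_+})\,\mathcal R$$

in the following two algorithms.

> **Algorithm 1: Setup at the node $D$.**
> 1. Draw a new Gaussian matrix $\Xi$ with $\min(L,n_D)$ columns.
> 2. Compute $(I-\widetilde T_DH_D)^\nu\,\Xi$.
> 3. Store an $H_D$-orthonormal basis $W$ of its range.

> **Algorithm 2: Computation of $z=T_Df$.**
> 1. Set $z_1=WW^Tf$.
> 2. Set $z_2=\widetilde T_D(f-H_Dz_1)$, with one call to each child.
> 3. Return $z=z_1+z_2-WW^TH_Dz_2$.

**Theorem 3.4.** *Assume (H1) and (H2). For a suitable $\nu=O(\Lambda^2)$, the symmetric matrix $T$ obtained at the root satisfies*

$$\tfrac12H^{-1}\preceq T\preceq\tfrac32H^{-1}$$

*with probability at least $1-1/n$. The setup takes $O(n\Lambda^{12})$ operations, and one application of $T$ takes $O(n\Lambda^5)$.*

*Proof.* Put $\Pi=WW^TH_D$ and $E=I-\widetilde T_DH_D$. Algorithm 2 defines the symmetric matrix $T_D=WW^T+(I-\Pi)\widetilde T_D(I-\Pi)^T$, and

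$$I-T_DH_D=(I-\Pi)E(I-\Pi).$$

In Lemma 3.3, take $t$ to be a large multiple of $n^2$, so that the failure probabilities at all nodes sum to at most $1/n$. Then choose $\nu=O(J\Lambda)$ so that the factor multiplying $\theta$ is at most $e^{1/J}$.

We claim that, if no failure occurs, each node of height $i$ satisfies

$$\|I-T_DH_D\|_{H_D}\le\theta_i:=4\varepsilon\,i\,e^{i/J}.$$

Note that $\theta_i\le e/6<\frac12$ for $i\le J$. The claim holds at the leaves. If it holds for the children of $D$, then

$$(1-\theta_i)T^0\preceq\widetilde T_D\preceq(1+\theta_i)T^0.$$

By Lemma 3.2, at most $L$ eigenvalues of $E$ exceed $\theta_i+4\varepsilon$ in modulus. We apply Lemma 3.3, conditionally on the earlier random draws, and obtain the bound $e^{1/J}(\theta_i+4\varepsilon)\le\theta_{i+1}$. This proves the claim, and at the root it gives the stated inequalities.

Apart from its two recursive calls, Algorithm 2 costs $O(Ln_D)$. A leaf has $O(J^2)$ unknowns. One application of $T$ therefore costs $O(nLJ+nJ^2)=O(n\Lambda^5)$. The same bound covers one application of $E$ at all nodes of a given level. The setup needs at most $L\nu$ such applications on each of at most $J$ levels, for a total of $O(n\Lambda^{12})$. The orthogonalizations and the inversions at the leaves cost less. ∎

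## 4 Block triangular iterations for weakly stabilized problems

We can now prove the main result.

**Theorem 4.1.** *Assume (A1)–(A3). Let $0<\alpha\le1$ and $\Lambda=\log_2(2n/\alpha)$. A randomized algorithm constructs, in $O(n\Lambda^{12})$ operations, a symmetric operator $M^{-1}$ that can be applied in $O(n\Lambda^5)$ operations. With probability at least $1-1/n$, it is positive definite and*

$$\gamma M\preceq C+B^TA^{-1}B+\alpha Q\preceq M.\tag{13}$$

*The constant $\gamma>0$ depends only on $\Omega$ and $c_0$.*

*Proof.* Take the cell centroids as sites, and define $H$ by

$$z^THz=\mathcal E(u;p)+p^TCp+\alpha\|p\|^2+\alpha n^{-2}\|u\|^2.$$

Then $H\succeq\alpha n^{-2}I$, so the parameter $\Lambda$ of Section 3 is comparable to the present one. Property (H1) follows from (A1) and (A3).

To verify (H2), take the squares of a grid of spacing $r$ that meet $\mathbb D(P,4w+1)$. There are $O((w/r)^2)$ of them, and their union contains every cell whose centroid lies in $\mathbb D(P,4w)$. Their enlargements $U^+$ lie in $\mathbb D(P,8w)$, so they are admissible. Since $\mathcal E(z)\le z^THz$, Theorem 2.5 gives (H2).

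Let $T$ be given by Theorem 3.4. The pressure block of $H^{-1}$ is the inverse of the matrix of the form $p\mapsto\min_uz^THz$. By the two assertions of Lemma 2.1, this form is equivalent to $p^T(S+\alpha Q)p$. Hence the pressure block of $T$ is spectrally equivalent to $(S+\alpha Q)^{-1}$. Let $M^{-1}$ be a suitable constant multiple of this block. ∎

The backward block Gauss–Seidel scheme of [3], for the splitting $C=M-N$, can be written so that only $M^{-1}$ is needed:

$$
\begin{cases}
y^{(k+1)}=y^{(k)}+M^{-1}\big(B^Tx^{(k)}-Cy^{(k)}-q\big),\\
x^{(k+1)}=A^{-1}\big(b-By^{(k+1)}\big).
\end{cases}\tag{14}
$$

We start it from $y^{(0)}=0$ and $x^{(0)}=A^{-1}b$. The matrix $S$ may be singular, and we write $\lambda_+$ for the smallest positive eigenvalue of $Q^{-1}S$.

**Corollary 4.2.** *Let $M$ satisfy (13) with $\alpha\le\lambda_+$, and put*

$$\mathcal P_U=\begin{pmatrix}A&B\\0&M\end{pmatrix},\qquad\mathcal P_L=\begin{pmatrix}A&0\\-B^T&M\end{pmatrix}.$$

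*The nonzero eigenvalues of $\mathcal A\mathcal P_U^{-1}$ and $\mathcal P_L^{-1}\mathcal A$ lie in $[\gamma/2,1]$. If (1) has a solution $(x;y)$, then*

$$\|x-x^{(k)}\|_A\le\|y-y^{(k)}\|_S\le(1-\gamma/2)^k\,\|y\|_S.$$

*Proof.* The positive eigenvalues of $(S+\alpha Q)^{-1}S$ lie in $[\frac12,1]$. By (13) and the minimax principle, those of $M^{-1}S$ lie in $[\gamma/2,1]$. The two preconditioned matrices are block triangular, with diagonal blocks $I,\ SM^{-1}$ and $I,\ M^{-1}S$, respectively. The error bounds follow from $y-y^{(k)}=(I-M^{-1}S)^ky$ and $x-x^{(k)}=-A^{-1}B(y-y^{(k)})$. ∎

**Remark 4.3.** For the penalty $C=\beta Q$ we have $\lambda_+\ge\beta$. For the jump stabilization $p^TCp=\beta\|j\|^2$, connectedness of the mesh already gives $\lambda_+\gtrsim\beta/n^2$. In both cases, for $0<\beta\le1$, the convergence factor is independent of $\beta$ and $n$, and $\beta$ enters the cost only through $\log(n/\beta)$. Theorem 4.1 and Corollary 4.2 also hold if $A$ is replaced by a uniformly spectrally equivalent matrix. By Korn's inequality, they therefore cover nearly incompressible plane elasticity with a clamped boundary.

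For $C=0$ we have no lower bound on $\lambda_+$. None is needed to obtain a small residual. The next count includes the work for the $(1,1)$ block.

**Theorem 4.4.** *Assume (A1)–(A3), and let $q=0$ and $0<\tau\le\frac12$. In $O(n\log^{12}(2n/\tau))$ operations, one can compute a vector $(x;y)$ that satisfies, with probability at least $1-2/n$,*

$$\|b-Ax-By\|_{A^{-1}}+\|B^Tx-Cy\|_{Q^{-1}}\le\tau\,\|b\|_{A^{-1}}.$$

*Proof.* It suffices to obtain the bound up to a constant factor. Normalize $\|b\|_{A^{-1}}=1$.

Theorem 3.4 applies to $A$, with the interior vertices as sites and $\lambda_0\asymp1/n$. Indeed, (H1) follows from the element decomposition of $A$. Property (H2) follows from the first inequality in (7), on requiring zero nodal sums on each grid square.

Let $T_A$ be the resulting operator, and choose an even integer $s=O(\log(1/\tau))$ with $2^{-s}\le\tau$. Then $s$ Richardson steps preconditioned by $T_A$ apply the symmetric matrix $\widehat A^{-1}=\big(I-(I-T_AA)^s\big)A^{-1}$, which satisfies

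$$(1-\tau)A^{-1}\preceq\widehat A^{-1}\preceq A^{-1}.$$

Construct $M$ with $\alpha=\tau^2$. Run (14), including its starting value, with $A$ replaced by $\widehat A$ and $C$ replaced by $C+\alpha Q$. The Schur complement of this modified system is $\widehat S=C+\alpha Q+B^T\widehat A^{-1}B$. It satisfies

$$\tfrac\gamma2M\preceq\widehat S\preceq M,\qquad\alpha Q\preceq\widehat S\lesssim Q.$$

The limit $\hat y=\widehat S^{-1}B^T\widehat A^{-1}b$ has $\|\hat y\|_{\widehat S}\le1$. After $O(\log(1/\tau))$ steps, we therefore have $\|y-\hat y\|_{\widehat S}\le\tau$ and $\|y\|_{\widehat S}\le2$. The corresponding velocity $x=\widehat A^{-1}(b-By)$ has $\|x\|_{\widehat A}\le3$.

The two residuals in the original system are

$$b-Ax-By=(\widehat A-A)x,\qquad B^Tx-Cy=\widehat S(\hat y-y)+\alpha Qy.$$

Since $0\preceq\widehat A-A\preceq2\tau A$, the first has $A^{-1}$-norm at most $6\tau$. The second has $Q^{-1}$-norm at most $O(\tau)+\sqrt\alp\,\|y\|_{\widehat S}=O(\tau)$. The cost is dominated by the two setups. ∎

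## 5 Conclusions

Under (A1)–(A3), the Q1–P0 system can be solved in nearly linear time with any amount of stabilization, including none. The reason is that the element satisfies a second inf-sup inequality, which limits the number of unstable modes at each scale. A recursive coarse correction captures these modes without identifying them in advance. The result concerns the algebraic problem only and says nothing about the discretization error.

These are complexity results in exact arithmetic. The logarithmic powers are large, and we have carried out neither numerical experiments nor a rounding error analysis. We do not know whether (A2) can be removed, although it can be replaced by inequality (5), which can be checked vertex by vertex. Graded meshes and hexahedral elements are not covered.
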